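\documentclass[a4paper,twocolumn,aps,prl]{revtex4-1}

\usepackage{amsmath,amssymb}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of universality in the counting statistics of free fermions in a one-dimensional well}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Eisler's result that the full counting statistics of a trapped
one-dimensional free Fermi gas in its ground state have the scaling limits of the Gaussian
unitary ensemble. The sine-kernel limit at the center is proved for every even confining potential
that is nondecreasing on the positive axis. The Airy-kernel limit at the edge, on a whole
half-line, is proved if the potential is also asymptotically linear on the edge scale, as all
power laws are. The cumulants and the entanglement entropy converge in both cases.
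The proof uses no asymptotics of wavefunctions or energy levels. It combines the known convergence
of the rescaled Hamiltonians with one elementary inequality for the density.
\end{abstract}

\maketitle

Cold atoms are held in traps, and the resulting gas is inhomogeneous \cite{BDZ08}.
It is therefore natural to ask which of its fluctuations are independent of the shape of the trap.
A basic observable is the number of particles in an interval, whose distribution is called the
full counting statistics (FCS). For free fermions, the FCS and the entanglement entropy of the
interval are both determined by the two-point correlation kernel \cite{CMV}.

Eisler \cite{Eisler13} found that the ground-state FCS in a one-dimensional well approaches the
eigenvalue statistics of the Gaussian unitary ensemble (GUE), at the center as well as at the edge
of the cloud. His derivation sums semiclassical wavefunctions without bounding the errors.
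Dean, Le Doussal, Majumdar and Schehr \cite{DLMS16} derived the limiting kernels from a short-time
expansion of the heat kernel. Deleporte and Lambert \cite{DL25} remark that a Tauberian theorem
makes this expansion rigorous. Their own proof of kernel convergence treats the semiclassical
limit for smooth potentials, in any dimension and with rates. It uses Fourier integral operators,
stationary phase and a Tauberian argument.

A much simpler idea is due to Borodin and Olshanski \cite{BO07}, who used it for discrete models.
One regards the kernel as a spectral projection and takes the limit of the operator itself;
see also the heuristic accounts in Refs.~\cite{Tao12,Stephan19}. Bornemann \cite{Bornemann16}
carried this out for Sturm--Liouville operators and obtained strong convergence of the projections.
In the continuum, this implies neither pointwise convergence of the kernels nor convergence of
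the FCS. He noted that a bound on the gradient of the kernel and an integrable bound on its
diagonal would close the gap, and left open whether they can be obtained simply
(Remark 1.2 of Ref.~\cite{Bornemann16}).

Here we show that, for the trapped gas, both bounds follow from a single inequality with a proof
of a few lines. At any point, an occupied wavefunction and its derivative are controlled by the
integral of that wavefunction over one of two adjacent intervals. Bessel's inequality then sums
this estimate over the entire Fermi sea. Each step has precedents. Estimates for one eigenfunction
and its derivative that involve only the negative part of the potential were given by
Luki\'c \cite{Lukic13}. Combining a mean-value formula with Bessel's inequality is a classical
device of spectral theory, used for instance by Il'in and Jo\'o \cite{IJ79}. Our contribution is
the resulting inequality, Eq.~(\ref{eq:main}) below, and its use to complete the operator argument.

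We set $\hbar=m=1$ and assume throughout that $V:\R\to\R$ is even, is nondecreasing on $[0,\infty)$
and tends to infinity. The Schr\"odinger equation
\begin{equation}
-\tfrac12\varphi_k''+V\varphi_k=E_k\varphi_k
\end{equation}
then has simple levels $E_0<E_1<\dots$ tending to infinity, and an orthonormal basis of real
eigenfunctions with locally absolutely continuous derivatives \cite{BS91}. In the $N$-particle
ground state the levels $k<N$ are occupied. To look at the gas near a point $x_N$ on a length
scale $1/\alpha_N$, we put $\phi_k(u)=\alpha_N^{-1/2}\varphi_k(x_N+u/\alpha_N)$ and
\begin{equation}
K_N(u,v)=\sum_{k=0}^{N-1}\phi_k(u)\phi_k(v).
\label{eq:kernel}
\end{equation}
Let $J$ be a fixed interval and $N_A$ the number of particles in $A=x_N+J/\alpha_N$.
The $n$-point densities of a Slater determinant are the $n\times n$ determinants of its kernel.
Hence $D_N(z)=\langle(1-z)^{N_A}\rangle$ is the Fredholm determinant of $1-zK_N$ on $J$,
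\begin{equation}
D_N(z)=\sum_{n=0}^\infty\frac{(-z)^n}{n!}\int_{J^n}\det[K_N(u_i,u_j)]_{i,j=1}^n\,\dd^nu ,
\label{eq:fred}
\end{equation}
and the generating function of the FCS is
$\chi_N(\lambda)=\langle\ee^{i\lambda N_A}\rangle=D_N(1-\ee^{i\lambda})$.
The entanglement entropy of $A$ is $\Tr h(K_N)$, where $K_N$ acts on $L^2(J)$ and
$h(\zeta)=-\zeta\ln\zeta-(1-\zeta)\ln(1-\zeta)$ \cite{CMV}.

We use the two scalings of Ref.~\cite{Eisler13}. In the \emph{bulk} we take $x_N=0$,
$\alpha_N=\sqrt{2E_N}$, $J=[-r,r]$ with $r>0$, and
\begin{equation}
K(u,v)=\frac{\sin(u-v)}{\pi(u-v)} .
\label{eq:sine}
\end{equation}
At the \emph{edge} we assume in addition that $V$ is $C^2$ with $V'>0$ for large $x$, and that
\begin{equation}
\lim_{x\to\infty}\frac{V''(x)}{V'(x)^{4/3}}=0 .
\label{eq:well}
\end{equation}
We take the turning point $x_N>0$ with $V(x_N)=E_N$, $\alpha_N=[2V'(x_N)]^{1/3}$,
$J=(s,\infty)$ with $s\in\R$, and
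\begin{equation}
K(u,v)=\frac{\Ai(u)\Ai'(v)-\Ai'(u)\Ai(v)}{u-v} .
\label{eq:airy}
\end{equation}
Both kernels are extended continuously to $u=v$. Condition (\ref{eq:well}) spells out what
Ref.~\cite{Eisler13} asks of a ``well behaved'' potential, namely that the term of order
$V''/(V'\alpha_N)$ in its Eq.~(20) vanish. It holds for $|x|^p/p$ with any $p>0$, and also for
$\ln(1+x^2)$ and $\exp(x^2)$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $V$ be even, nondecreasing on $[0,\infty)$ and tend to
infinity. Take the bulk scaling or, under condition (\ref{eq:well}), the edge scaling.
As $N\to\infty$, we have $K_N\to K$ locally uniformly on $\R^2$, and}
\begin{equation}
\chi_N(\lambda)\to\det\left[1+(\ee^{i\lambda}-1)K\right]_{L^2(J)}
\label{eq:limit}
\end{equation}
\emph{locally uniformly in $\lambda\in\mathbb{C}$. The distribution of $N_A$, each of its
cumulants and the entanglement entropy converge to those given by $K$ on $J$.}
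\medskip

To prove this, observe that the $\phi_k$ are orthonormal eigenfunctions of
$H_N=-\dd^2/\dd u^2+W_N$, where
\begin{equation}
W_N(u)=\frac{2}{\alpha_N^2}\left[V\!\left(x_N+\frac{u}{\alpha_N}\right)-E_N\right].
\label{eq:W}
\end{equation}
Their eigenvalues $\epsilon_k=2(E_k-E_N)/\alpha_N^2$ are negative exactly when $k<N$.
Thus $K_N$ is the kernel of the spectral projection of $H_N$ onto $(-\infty,0)$. We write
\begin{equation}
\rho_N(u)=\sum_{k<N}\phi_k(u)^2,\qquad \tau_N(u)=\sum_{k<N}\phi_k'(u)^2 .
\end{equation}

We begin with the inequality. Fix $u$ and $L>0$, and suppose that $W_N\ge\mu$ on $[u-L,u+L]$,
where the constant $\mu$ may have either sign. Let $\sigma$ solve $\sigma''=\mu\sigma$ with
$\sigma(0)=0$ and $\sigma'(0)=1$, and suppose that $\sigma'\ge0$ on $[0,L]$.
With $a=\sigma(L)$ and $b=\int_0^L\sigma(t)\,\dd t$, we claim that
\begin{equation}
a^2\rho_N(u)+b^2\tau_N(u)\le 2L .
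\label{eq:main}
\end{equation}

Indeed, for each $k<N$ choose the two signs in $y(t)=\pm\phi_k(u\pm t)$ independently, so that
$y(0)\ge0$ and $y'(0)\ge0$. On $[0,L]$ we have $y''=(\mu+q)y$, where
$q(t)=W_N(u\pm t)-\mu-\epsilon_k$ is bounded and nonnegative. Variation of constants gives
\begin{equation}
y(t)=y_0(t)+\int_0^t\sigma(t-t')\,q(t')\,y(t')\,\dd t' ,
\end{equation}
with $y_0=y(0)\sigma'+y'(0)\sigma\ge0$. This Volterra equation is solved by iteration, and every
term of the series is nonnegative. Hence $y\ge y_0$, and integration over $[0,L]$ yields
\begin{equation}
a|\phi_k(u)|+b|\phi_k'(u)|\le\max_\pm\left|\int_{I_\pm}\phi_k(v)\,\dd v\right| ,
\label{eq:single}
\end{equation}
where $I_-=[u-L,u]$ and $I_+=[u,u+L]$. These intervals do not depend on $k$. Bessel's inequality
for their indicator functions gives $\sum_k(\int_{I_\pm}\phi_k)^2\le L$ for each of them.
Squaring (\ref{eq:single}) and summing over $k<N$ proves (\ref{eq:main}).

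We next turn to the convergence of the kernel. For each of the two scalings we shall check the
following facts.
\begin{itemize}
\item[(i)] $W_N$ converges locally uniformly to a polynomial $W$.
\item[(ii)] $H=-\dd^2/\dd u^2+W$, defined on the Schwartz space $\mathcal S$, extends to a
self-adjoint operator without eigenvalues, and $(H-\omega)\mathcal S=\mathcal S$ for nonreal $\omega$.
\item[(iii)] The spectral projection of $H$ onto $(-\infty,0)$ has kernel $K$.
\end{itemize}
Granting them for the moment, we first recall the operator argument of
Refs.~\cite{BO07,Bornemann16}. Let $\omega$ be nonreal and $f=(H-\omega)g$ with
$g\in C_c^\infty(\R)$. Then
\begin{multline}
(H_N-\omega)^{-1}f-(H-\omega)^{-1}f\\
=(H_N-\omega)^{-1}(W-W_N)g .
\end{multline}
The resolvents have norm at most $1/|\mathrm{Im}\,\omega|$, so this tends to zero in $L^2$ by (i).
Such $f$ are dense in $L^2$ by (ii), because $C_c^\infty$ is dense in $\mathcal S$ and $H$ is
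continuous on $\mathcal S$. The resolvents therefore converge on every $f\in L^2$.

If the Stieltjes transforms of a sequence of probability measures converge at every nonreal point
to the transform of a probability measure, then the measures converge weakly
(Theorem 2.4.4 of Ref.~\cite{AGZ10}). We apply this to the spectral measures of a unit vector for
$H_N$ and $H$. The limit has no atom at zero, so the masses of $(-\infty,0)$ converge.
By (iii) and polarization,
\begin{equation}
\iint f(u)\,[K_N(u,v)-K(u,v)]\,g(v)\,\dd u\,\dd v\to0
\label{eq:weak}
\end{equation}
for all $f,g\in C_c^\infty(\R)$.

Inequality (\ref{eq:main}) removes the test functions. Given $R>0$, (i) provides $\kappa\ge1$ such
that $W_N\ge-\kappa^2$ on $[-R-2,R+2]$ for all large $N$. Take $\mu=-\kappa^2$ and
$L=\pi/(2\kappa)<2$. Then $\sigma(t)=\kappa^{-1}\sin\kappa t$ and $a=\kappa^{-1}\ge b=\kappa^{-2}$, so
\begin{equation}
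\rho_N(u)+\tau_N(u)\le\pi\kappa^3,\qquad |u|\le R .
\label{eq:local}
\end{equation}
By the Cauchy--Schwarz inequality, the same constant bounds $|K_N|$, $|\partial_uK_N|$ and
$|\partial_vK_N|$ on $[-R,R]^2$. By the Arzel\`a--Ascoli theorem, every subsequence of $K_N$ has a
further subsequence that converges uniformly on this square, and (\ref{eq:weak}) identifies its
limit as $K$. Hence $K_N\to K$ locally uniformly.

To pass to the FCS we need one more fact, also checked below: there is a constant $C$ such that,
for all large $N$,
\begin{equation}
\rho_N(u)+\tau_N(u)\le C\ee^{-u},\qquad u\in J .
\label{eq:dom}
\end{equation}
The matrices in (\ref{eq:fred}) are positive semidefinite. By Hadamard's inequality their
determinants lie between $0$ and $\prod_i\rho_N(u_i)\le\prod_iC\ee^{-u_i}$. Dominated convergence,
in the integrals and in the sum, now shows that $D_N(z)\to D(z)=\det(1-zK)_{L^2(J)}$ locally
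uniformly in $z\in\mathbb{C}$. This proves (\ref{eq:limit}). Since the functions are entire, all
their derivatives converge as well. The derivatives of $\chi_N$ at $\lambda=0$ give the moments
and hence the cumulants, while those of $D_N$ at $z=1$ give
\begin{equation}
\mathrm{Prob}(N_A=n)\to\frac{(-1)^n}{n!}D^{(n)}(1).
\label{eq:prob}
\end{equation}
For the kernels (\ref{eq:sine}) and (\ref{eq:airy}), the right side is the limiting probability
of finding $n$ scaled GUE eigenvalues in $J$, in the bulk and at the edge respectively
\cite{Mehta,TW94}.

We now check (i)--(iii) and (\ref{eq:dom}) in the \emph{bulk}. Since $V$ is bounded near the
origin and $E_N\to\infty$,
\begin{equation}
W_N(u)=\frac{V(u/\sqrt{2E_N})}{E_N}-1\to-1
\end{equation}
locally uniformly. In Fourier space, $H$ is multiplication by $p^2-1$, which gives (ii).
Its negative part corresponds to $|p|<1$, so the projection has the kernel
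$(2\pi)^{-1}\int_{-1}^1\ee^{ip(u-v)}\dd p$, which equals (\ref{eq:sine}). As $J$ is bounded,
(\ref{eq:dom}) follows from (\ref{eq:local}).

At the \emph{edge}, put $w=(2V')^{-1/3}$, so that $w(x_N)=1/\alpha_N$. Condition (\ref{eq:well})
says that $w'(x)\to0$, and in particular $w(x)=o(x)$. Since $x_N\to\infty$, the point
$x=x_N+uw(x_N)$ tends to infinity uniformly for bounded $u$. The mean value theorem gives
$w(x)/w(x_N)=1+uw'(\xi)$ with $\xi$ between $x_N$ and $x$. Therefore
\begin{equation}
W_N'(u)=[w(x_N)/w(x)]^3\to1
\end{equation}
locally uniformly. As $W_N(0)=0$, (i) holds with $W(u)=u$.

Let $U$ be multiplication by $\ee^{ip^3/3}$ in Fourier space. It is unitary and maps $\mathcal S$
onto itself. Since $\Ai(u)=(2\pi)^{-1}\int\ee^{ipu+ip^3/3}\dd p$, it acts on $\mathcal S$ as
convolution with $\Ai$. In Fourier space,
\begin{equation}
H=p^2+i\partial_p=\ee^{ip^3/3}\,(i\partial_p)\,\ee^{-ip^3/3}.
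\end{equation}
Thus $H=UXU^*$, where $X$ is multiplication by the coordinate, and (ii) follows. For
$f\in C_c^\infty$ we have $(U^*f)(-t)=\int\Ai(u+t)f(u)\,\dd u$, so the projection
$U\mathbf 1_{(-\infty,0)}(X)U^*$ has the kernel
\begin{equation}
\int_0^\infty\Ai(u+t)\Ai(v+t)\,\dd t .
\end{equation}
By Airy's equation, the $t$-derivative of $\Ai(u+t)\Ai'(v+t)-\Ai'(u+t)\Ai(v+t)$ is $v-u$ times the
integrand. The integral therefore equals (\ref{eq:airy}), which is (iii).

The bound (\ref{eq:dom}) on the half-line is a second application of (\ref{eq:main}).
For large $N$ we have $W_N(2)\ge1$ by (i), and then $W_N\ge1$ on all of $[2,\infty)$ because $V$ is
nondecreasing. For $u\ge3$ take $\mu=1$ and $L=u-2$. Now $\sigma(t)=\sinh t$ and
$a=\sinh L\ge b=\cosh L-1$, so
\begin{equation}
\rho_N(u)+\tau_N(u)\le\frac{2(u-2)}{[\cosh(u-2)-1]^2}\le C\ee^{-u}.
\end{equation}
The range $s<u\le3$ is covered by (\ref{eq:local}). This completes the proof for the kernels
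and the FCS.

The entropy needs a further remark, since $h$ has infinite slope at zero. In either scaling, let
$1\ge\zeta_1\ge\zeta_2\ge\dots\ge0$ be the eigenvalues of $K_N$ on $L^2(J)$. By (\ref{eq:dom}),
$K_N(u,v)^2\le C^2\ee^{-u-v}$ on $J^2$. Hence $K_N\to K$ in Hilbert--Schmidt norm, and each
$\zeta_j$ converges to the corresponding eigenvalue of $K$.

To bound the small eigenvalues, lay $n$ consecutive intervals of length $n^{-1/2}$ starting at
$u_0=\inf J$, and intersect them with $J$. Let $\Pi$ be the orthogonal projection in $L^2(J)$ onto
the span of their indicator functions. Its rank is at most $n$, so
$\Tr\Pi K_N\le\zeta_1+\dots+\zeta_n$ by the variational principle. On each of these intervals $I$
we use the Poincar\'e inequality $\int_I(f-\bar f)^2\le|I|^2\int_If'^2$, where $\bar f$ is the
mean over $I$. Together with (\ref{eq:dom}), this gives
\begin{align}
n\zeta_{2n}&\le\sum_{j>n}\zeta_j\le\sum_{k<N}\|(1-\Pi)\phi_k\|_{L^2(J)}^2\nonumber\\
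&\le\frac1n\int_J\tau_N+\int_{J\cap(u_0+\sqrt n,\infty)}\rho_N\le\frac{C'}{n}.
\end{align}
Thus $\zeta_j=O(j^{-2})$ uniformly for large $N$. Since $h(\zeta)=O(\zeta^{2/3})$ on $[0,1]$, we
have $h(\zeta_j)=O(j^{-4/3})$, and $\sum_jh(\zeta_j)\to\Tr h(K)$ by dominated convergence.
The theorem is proved.

In summary, the limit of the rescaled Hamiltonian identifies the sine and Airy kernels, and
inequality (\ref{eq:main}) supplies the estimates needed for the FCS. With $\sigma$ a sine it gives
compactness of the kernels, and with $\sigma$ a hyperbolic sine it gives the decay of the density
outside the cloud. Levels far below the Fermi energy need no separate treatment, because lowering
$\epsilon_k$ only increases the nonnegative function $q$. Unlike the method of Ref.~\cite{DL25},
the argument is confined to one dimension and gives no rate of convergence. In particular, it
does not address the $N^{-2/3}$ finite-size corrections discussed in Ref.~\cite{Eisler13}.

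On the other hand, it asks little of the potential. Smoothness and condition (\ref{eq:well}) were
used only to verify (i). For any even confining $V$ that is nondecreasing on $[0,\infty)$, the edge
statements therefore hold with any $x_N\ge0$ and $\alpha_N>0$ for which $W_N(u)\to u$ locally
uniformly. Likewise, the bulk statements hold away from the center whenever $W_N\to-1$ locally
uniformly.

\end{document}
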